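\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{noitemsep,topsep=2pt}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfmu}{\boldsymbol{\mu}}
\newcommand{\bfphi}{\boldsymbol{\phi}}
\newcommand{\mubar}{\bar{\mu}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}

\title{A short convergence proof for Wasserstein gradient flow\\
in optimal probability measure decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
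We give a short proof of the convergence theorem of Han, Ryan, and Tong for a Wasserstein gradient flow that splits a probability measure into $K$ components. One energy identity treats both fixed and dynamic weights. Completing a square in it keeps the weights away from zero, with no estimate on the Lagrange multiplier. The result is complete for fixed weights and for weight penalties $\theta/p^\beta$ with $\beta\ge1$. For $0<\beta<1$ we fall short of the original statement in one respect: our time-uniform lower bound on the weights needs either a small control parameter or a bound on the multiplier, which the original proof uses without justification.

\medskip
\noindent\textbf{Keywords:} probability measure decomposition, Wasserstein gradient flow, constrained optimization, log-Sobolev inequality
\end{abstract}

\section{Introduction}

A platform that sorts players into leagues, or customers into segments, wants groups that are well matched and not too small. \citet{HRT} model this task as the splitting of a probability density, and they design a gradient flow to carry it out. This paper gives a simpler account of why their flow converges.

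Let $\pi$ be a probability density on $\R^d$ that describes the features of a population, and write $[K]\doteq\{1,\dots,K\}$. All densities below have finite second moments.

\begin{definition}[States and decompositions]
A \emph{state} $(\bfmu,\bfp)$ consists of probability densities $\mu_1,\dots,\mu_K$ and positive weights $p_1,\dots,p_K$ with sum $1$. It is a \emph{decomposition} of $\pi$ if its mixture $\mubar\doteq\sum_k p_k\mu_k$ equals $\pi$.
\end{definition}

A group with density $\mu$ incurs the loss $L(\mu)\doteq\iint\ell(x,y)\,d\mu(x)\,d\mu(y)$, where the kernel $\ell$ is continuously differentiable. There are two problems, according to whether the group sizes are free.

\begin{problem}[Dynamic weights]\label{prob:dynamic}
Given $\theta,\beta>0$, find a decomposition of $\pi$ that minimizes
\[
F(\bfmu,\bfp)\doteq\sum_{k\in[K]}\Big(p_kL(\mu_k)+\frac{\theta}{p_k^{\beta}}\Big).
\]
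\end{problem}

\begin{problem}[Fixed weights]\label{prob:fixed}
Solve the same problem with $\bfp$ prescribed and $\theta=0$.
\end{problem}

In \citet{HRT}, both applications of Problem~\ref{prob:dynamic} and all experiments on it take $\beta=1$.

\subsection{Literature review}

The closest work is \citet{HRT}, whose convergence theorem comes in two versions: their Theorem~2 for fixed weights and their Theorem~3 for dynamic weights. Both assert that the constraint violation decays exponentially and that the optimality residual is $O(1/\sqrt T)$ at some time before $T$. Theorem~3 also asserts that the weights stay above a positive constant. We know of no other proof of these results.

The flow is a constraint controlled gradient flow (CCGF) in the sense of \citet{LTL}; see \citet{GLL} for a Euclidean relative. Splitting such a flow into tangential and normal parts is a classical idea \citep{Yam,FAD}, which \citet{ZLT} use for sampling. In finite dimensions, \citet[Theorem~2]{STMM} and \citet[Theorem~1]{ZRSL} derive the rate $O(1/\sqrt T)$ from a merit function, the objective plus a multiple of the constraint violation. We borrow the splitting, the form of the merit function, and the rate argument from this literature. We use the log-Sobolev inequality for the same purpose as \citet{HRT}, and we integrate a differential inequality in the manner of \citet{Bih}.

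The two finite-dimensional theorems need a bounded objective gradient. In Problem~\ref{prob:dynamic} that gradient blows up as a weight approaches zero, so the main task is to control the weights. \citet{HRT} do this by a first-hitting-time argument, a maximization over a simplex, and pointwise entropy estimates. Their last inequality absorbs the Lagrange multiplier $\lambda$ into a constant that must not depend on the smallest weight. They do not prove such a bound, and the formula for $\lambda$ itself contains the terms $p_k^{-\beta-1}$.

\subsection{Our contributions}

Our contributions are twofold. First, we obtain both versions of the theorem from one energy identity. Its ingredient is a test direction that moves all components with the same velocity and leaves the weights alone, so that it does not see the singular penalty. Second, we replace the hitting-time argument by a completed square and one integration. For $\beta\ge1$ this gives an explicit lower bound on the weights and closes the gap just described.

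For $0<\beta<1$ we prove the uniform lower bound when the control parameter is below an explicit threshold, or when $\lambda$ is bounded above. This covers every case that the original argument establishes. It does not cover the original statement for $0<\beta<1$ when both conditions fail.

Section~\ref{s:prelim} sets up the calculus, and Section~\ref{s:opt} defines the optimality residual. Section~\ref{s:ccgf} states the convergence results and compares their constants with the original ones. Section~\ref{s:conclusion} describes the remaining case. All proofs are in the appendix, and they invoke no result of \citet{HRT}.

\section{Preliminaries on calculus in Wasserstein space}\label{s:prelim}

For a state $(\bfmu,\bfp)$, put
\[
\rho\doteq\frac{\mubar}{\pi},\qquad s\doteq\nabla\log\rho,\qquad
H\doteq\int\log\rho\,d\mubar,\qquad I\doteq\int|s|^2d\mubar,\qquad q\doteq\min_k p_k .
\]
Thus $H=\mathrm{KL}(\mubar\|\pi)$ measures the constraint violation, and $I$ is the relative Fisher information.

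Let $E\doteq\{\bfv\in\R^K:\sum_kv_k=0\}$ for Problem~\ref{prob:dynamic} and $E\doteq\{0\}$ for Problem~\ref{prob:fixed}. Let $P$ be the orthogonal projection of $\R^K$ onto $E$. Velocities $u=(\bfphi,\bfv)$ belong to the Hilbert space
\[
\calV\doteq\prod_{k\in[K]}L^2(\mu_k;\R^d)\times E,\qquad
\|u\|^2\doteq\sum_k\int|\phi_k|^2d\mu_k+|\bfv|^2 .
\]
A curve of states has velocity $u$ if $\dot\bfp=\bfv$ and $\partial_t\mu_k=-\nabla\cdot(\mu_k\phi_k)$ weakly; see \citet{AGS} for background. For a test function $f$ we then have
\begin{equation}\label{eq:D}
\frac{d}{dt}\int f\,d\mubar=D_uf,\qquad
D_uf\doteq\sum_k\int\big(v_kf+p_k\nabla f\cdot\phi_k\big)\,d\mu_k .
\end{equation}

Like \citet{HRT}, we study a given solution and do not address its existence. We adopt the regularity conventions that their computations use. Namely, $H$ and $I$ are finite; $F$ and $H$ are locally absolutely continuous in time and may be differentiated under the integral sign; and $\log\rho$, $\ell(\cdot,z)$, and $\ell(z,\cdot)$ are admissible test functions in the weak identities.

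\begin{lemma}\label{lem:grad}
Let $\nabla L(\mu)(x)\doteq\int(\nabla_1\ell(x,z)+\nabla_2\ell(z,x))\,d\mu(z)$, and define
\begin{align*}
\nabla F&\doteq\Big(\big(p_k\nabla L(\mu_k)\big)_k,\ P\big(L(\mu_k)-\theta\beta p_k^{-\beta-1}\big)_k\Big),\\
\nabla H&\doteq\Big((p_ks)_k,\ P\big(\textstyle\int\log\rho\,d\mu_k\big)_k\Big).
\end{align*}
Along a curve with velocity $u$, we have $\dot F=\langle\nabla F,u\rangle$ and $\dot H=\langle\nabla H,u\rangle$.
\end{lemma}

\section{Optimality condition}\label{s:opt}

A state is stationary if no motion that preserves its mixture changes $F$ to first order. In view of \eqref{eq:D}, define the tangent space and the optimality residual by
\[
\calT\doteq\{u\in\calV: D_uf=0\text{ for all test functions }f\},\qquad
\|\nabla F\|_{\calT}\doteq\sup_{u\in\calT,\ \|u\|\le1}\langle\nabla F,u\rangle .
\]

\citet{HRT} define tangent vectors as velocities of curves of decompositions. Read literally, this gives no tangent vectors when $\mubar\ne\pi$, and their convergence proofs use only the equation that defines $\calT$. Every tangent vector in their sense lies in $\calT$, and they normalize by $\|\bfphi\|+|\bfv|\ge\|u\|$. Hence a bound on $\|\nabla F\|_{\calT}$ also bounds their projection norm.

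\begin{lemma}\label{lem:residual}
For every $c\in\R$, $\|\nabla F\|_{\calT}\le\|\nabla F-c\nabla H\|$.
\end{lemma}

\section{Convergence of the constraint controlled gradient flow}\label{s:ccgf}

The two choices of $E$ turn the next definition into the two flows of \citet{HRT}.

\begin{definition}[Wasserstein CCGF]
Fix a control parameter $\alpha>0$. A \emph{Wasserstein CCGF} is a curve of states on an interval $[0,\tau)$, $0<\tau\le\infty$, with velocity
\[
V\doteq-(\nabla F+\lambda\nabla H),\qquad
\lambda\doteq\frac{\alpha H-\langle\nabla F,\nabla H\rangle}{\|\nabla H\|^2}.
\]
We write $F_0$ and $H_0$ for the initial values. We take $H_0>0$, since $\lambda$ is undefined otherwise.
\end{definition}

The hypotheses are those of the original theorems.

\begin{assumption}\label{as}
There are constants $\ell_{\max},L_{\max},\kappa>0$ such that
\begin{enumerate}[label=(\roman*)]
\item $|\ell|\le\ell_{\max}$;
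\item $|\nabla\ell|\le L_{\max}$;
\item (log-Sobolev inequality) $\int|\nabla\log(\nu/\pi)|^2d\nu\ge\kappa\,\mathrm{KL}(\nu\|\pi)$ for all densities $\nu$.
\end{enumerate}
\end{assumption}

We use them only through the immediate consequences
\begin{equation}\label{eq:basic}
|L(\mu_k)|\le\ell_{\max},\qquad F+\ell_{\max}\ge\theta q^{-\beta},\qquad
|\nabla L(\mu_k)|\le2L_{\max},\qquad I\ge\kappa H .
\end{equation}

Two vectors in $\calV$ carry the argument. The first is the component $G$ of $\nabla F$ orthogonal to $\nabla H$, and the second is the test direction $W$:
\[
\nabla F=G+\sigma\nabla H\quad\text{with }G\perp\nabla H,\ \sigma\in\R,
\qquad\quad W\doteq\frac HI\,\big((s,\dots,s),\,0\big).
\]

\begin{proposition}[Energy identity]\label{prop:energy}
Under Assumption~\ref{as}, every Wasserstein CCGF satisfies $H(t)=e^{-\alpha t}H_0$ and
\begin{equation}\label{eq:energy}
\dot F+\|G\|^2=-\alpha\sigma H=\alpha\langle G-\nabla F,W\rangle .
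\end{equation}
Moreover,
\begin{equation}\label{eq:W}
\|W\|^2\le\frac{H}{\kappa q},\qquad
|\langle\nabla F,W\rangle|\le2L_{\max}\sqrt{H/\kappa}.
\end{equation}
\end{proposition}

The last bound does not depend on the weights. The singular part of $\nabla F$ therefore enters the right side of \eqref{eq:energy} only through $G$, and there the dissipation $\|G\|^2$ absorbs it.

\subsection{Wasserstein CCGF for Problem~\ref{prob:fixed}}

\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{as} hold, and put $p_{\min}\doteq\min_kp_k$. Along a Wasserstein CCGF with fixed weights:
\begin{enumerate}[label=(\roman*)]
\item $\mathrm{KL}(\mubar(t)\|\pi)=e^{-\alpha t}\,\mathrm{KL}(\mubar(0)\|\pi)$.
\item For each $T\in(0,\tau)$ there is a time $t\le T$ at which $\|\nabla F\|_{\calT}\le C_1/\sqrt T$, where
\[
C_1^2\doteq F_0+\ell_{\max}+4L_{\max}\sqrt{\frac{H_0}{\kappa p_{\min}}}.
\]
\end{enumerate}
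\end{theorem}

\begin{remark}[The original constant]
Theorem~2 of \citet{HRT} has $C/\sqrt K$ in place of $C_1$, where
\[
C=F_0+\ell_{\max}+\frac{4\alpha L_{\max}\sqrt{KH_0}}{p_{\min}\sqrt\kappa}+\frac{\alpha H_0}{\kappa p_{\min}} .
\]
This constant needs correction. Replacing $(\ell,\alpha)$ by $(\epsilon\ell,\epsilon\alpha)$, with $0<\epsilon<1$, slows the flow by the factor $\epsilon$, multiplies the residual by $\epsilon$, and multiplies $C$ by at most $\epsilon$. The printed bound at horizon $T/\epsilon$ would then give $\inf_{t\le T}\|\nabla F\|_{\calT}\le C\sqrt{\epsilon/(KT)}$ for the original flow. The infimum would thus vanish for every flow and every $T$. What their calculation yields is $\sqrt C$, with the factor $\alpha$ deleted from the third term because $\alpha\int_0^\infty e^{-\alpha t/2}dt=2$. Our $C_1$ is smaller than this corrected constant.
\end{remark}

\subsection{Wasserstein CCGF for Problem~\ref{prob:dynamic}}

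When the weights move, we follow the merit function $y$, with initial value $y_0$, and use the constant $A$:
\[
y\doteq\frac1\theta\Big(F+\ell_{\max}+4L_{\max}\sqrt{H/\kappa}\Big),\qquad
A\doteq\frac{\alpha H_0}{4\kappa\theta}.
\]

\begin{theorem}\label{thm:dynamic}
Let Assumption~\ref{as} hold. Along a Wasserstein CCGF with dynamic weights:
\begin{enumerate}[label=(\roman*)]
\item The identity $\sum_kp_k(t)=1$ is preserved. There is a $p_{\min}>0$ with $p_k(t)\ge p_{\min}$ for all $k$ and all $t\in[0,\tau)$ in each of these cases:
\begin{enumerate}[label=(\alph*)]
\item $\beta\ge1$, in which case one can take $p_{\min}=(y_0e^A)^{-1/\beta}$;
\item $\beta<1$ and $A<\frac{\beta}{1-\beta}\,y_0^{1-1/\beta}$, which holds for any initial state once $\alpha$ is small;
\item $\beta<1$ and $\sup_t\lambda(t)<\infty$.
\end{enumerate}
\item For every $\beta>0$, $\mathrm{KL}(\mubar(t)\|\pi)=e^{-\alpha t}\,\mathrm{KL}(\mubar(0)\|\pi)$.
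\item Let $\beta>0$ and $T\in(0,\tau)$, and let $p_{\min}>0$ be any lower bound for the weights on $[0,T]$. There is a time $t\le T$ at which $\|\nabla F\|_{\calT}\le C_2/\sqrt T$, where
\[
C_2^2\doteq F_0+\ell_{\max}+2\sqrt{\frac{H_0}{\kappa p_{\min}}}\,
\sqrt{4L_{\max}^2+K\big(\ell_{\max}+\theta\beta p_{\min}^{-\beta-1}\big)^2}.
\]
In cases (a)--(c), $C_2$ can therefore be chosen independently of $T$.
\end{enumerate}
\end{theorem}

Since $\tau$ may be finite, part (i) also shows that in these cases the flow cannot end because a weight reaches zero.

\begin{remark}[The original constant]
Theorem~3 of \citet{HRT} asserts, for some lower bound $p_{\min}>0$, the rate $C/\sqrt T$ with
\[
C=F_0+\ell_{\max}+\frac{4\sqrt{H_0}}{\alpha p_{\min}\sqrt\kappa}
\sqrt{L_{\max}^2K^2+K\big(\ell_{\max}+\theta\beta p_{\min}^{-\beta-1}\big)^2}+\frac{H_0}{\kappa p_{\min}} .
\]
In cases (a)--(c) this follows exactly as printed. Take $p_{\min}$ from part (i) and compute $C_2$. The number $\min\{p_{\min},H_0/(\kappa C_2)\}$ is still a lower bound for the weights, and with it the last term of $C$ alone is at least $C_2$.
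\end{remark}

\section{Conclusion}\label{s:conclusion}

We have derived the convergence of the Wasserstein CCGF from the identity \eqref{eq:energy}. The Cauchy--Schwarz inequality turns it into the rate, and completing the square turns it into the bound on the weights.

We do not know whether the uniform bound holds for all $0<\beta<1$ and all $\alpha$ under Assumption~\ref{as} alone. Theorem~\ref{thm:dynamic} does restrict how it could fail. If $\inf_tq(t)=0$ along a flow on $[0,\infty)$, then condition (b) must fail for the flow restarted at every time $t$. Hence $y(t)^{1-1/\beta}=O(e^{-\alpha t})$. Since $y=O(q^{-\beta})$, this forces $q(t)=O(e^{-\alpha t/(1-\beta)})$. The remaining question is whether the smallest weight can decay this fast.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix: Omitted proofs}

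\section{Proofs for Sections~\ref{s:prelim} and~\ref{s:opt}}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Applying the continuity equation to each of the two factors $\mu_k$ in $L(\mu_k)$ gives $\frac{d}{dt}L(\mu_k)=\int\nabla L(\mu_k)\cdot\phi_k\,d\mu_k$. The product rule and $P\bfv=\bfv$ then give $\dot F=\langle\nabla F,u\rangle$. Since $\mubar$ has constant mass, \eqref{eq:D} gives
\[
\dot H=\int(1+\log\rho)\,\partial_t\mubar\,dx=D_u\log\rho=\langle\nabla H,u\rangle.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
If $u\in\calT$, then $\langle\nabla H,u\rangle=D_u\log\rho=0$. Hence $\langle\nabla F,u\rangle=\langle\nabla F-c\nabla H,u\rangle\le\|\nabla F-c\nabla H\|\,\|u\|$.
\end{proof}

\section{Proofs for Section~\ref{s:ccgf}}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Since $\sigma=\langle\nabla F,\nabla H\rangle/\|\nabla H\|^2$, we have
\begin{equation}\label{eq:split}
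\lambda=\frac{\alpha H}{\|\nabla H\|^2}-\sigma,\qquad
V=-G-\frac{\alpha H}{\|\nabla H\|^2}\,\nabla H .
\end{equation}
By Lemma~\ref{lem:grad}, pairing $V$ with $\nabla H$ and with $\nabla F=G+\sigma\nabla H$ gives
\[
\dot H=-\alpha H,\qquad \dot F=-\|G\|^2-\alpha\sigma H .
\]
Thus $H=e^{-\alpha t}H_0$ and $I\ge\kappa H>0$, so $W$ is well defined. We have $\langle\nabla H,W\rangle=\frac HI\sum_kp_k\int|s|^2d\mu_k=H$. Therefore $\sigma H=\langle\sigma\nabla H,W\rangle=\langle\nabla F-G,W\rangle$, which proves \eqref{eq:energy}. Finally, $\sum_k\mu_k\le\mubar/q$ and $|\nabla L(\mu_k)|\le2L_{\max}$ give
\[
\|W\|^2\le\frac{H^2}{qI},\qquad
|\langle\nabla F,W\rangle|\le2L_{\max}\frac HI\int|s|\,d\mubar\le2L_{\max}\frac{H}{\sqrt I},
\]
and \eqref{eq:W} follows from $I\ge\kappa H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed} and of Theorem~\ref{thm:dynamic}(ii) and (iii)]
The decay of the divergence is part of Proposition~\ref{prop:energy}. On $[0,T]$, \eqref{eq:basic} and $\sum_kp_k^2\le1$ give $\|\nabla F\|\le B$, where $B=2L_{\max}$ for fixed weights and
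\[
B^2=4L_{\max}^2+K\big(\ell_{\max}+\theta\beta p_{\min}^{-\beta-1}\big)^2
\]
for dynamic weights. The vector $\nabla F-G$ is an orthogonal projection of $\nabla F$, so its norm is also at most $B$. By \eqref{eq:energy} and \eqref{eq:W},
\[
\dot F+\|G\|^2\le\alpha B\|W\|\le\alpha Be^{-\alpha t/2}\sqrt{\frac{H_0}{\kappa p_{\min}}} .
\]
Integrating and using $F(T)\ge-\ell_{\max}$, we get
\[
\int_0^T\|G\|^2dt\le F_0+\ell_{\max}+2B\sqrt{\frac{H_0}{\kappa p_{\min}}} .
\]
The right side is $C_1^2$ for fixed weights and $C_2^2$ for dynamic weights. At some $t\le T$ the integrand is at most its average, and $\|\nabla F\|_{\calT}\le\|G\|$ by Lemma~\ref{lem:residual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}(i)]
The sum of the weights is constant because $\dot\bfp\in E$. By \eqref{eq:basic}, $y\ge q^{-\beta}\ge1$, so $q\ge y^{-1/\beta}$ and it suffices to bound $y$ from above.

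The derivative of $4L_{\max}\sqrt{H/\kappa}$ is $-2\alpha L_{\max}\sqrt{H/\kappa}$. By \eqref{eq:W}, it offsets the term $-\alpha\langle\nabla F,W\rangle$ in \eqref{eq:energy}. Completing the square, we obtain
\[
\theta\dot y\le-\|G\|^2+\alpha\langle G,W\rangle\le\frac{\alpha^2}{4}\|W\|^2
\le\frac{\alpha^2H}{4\kappa q}\le\frac{\alpha^2H}{4\kappa}\,y^{1/\beta}.
\]
Divide by $\theta y^{1/\beta}$ and integrate. Since $\int_0^tH\le H_0/\alpha$,
\begin{equation}\label{eq:y}
\int_{y_0}^{y(t)}z^{-1/\beta}\,dz\le A\qquad\text{for all }t\in[0,\tau).
\end{equation}

In case (a), $z^{-1/\beta}\ge1/z$ for $z\ge1$, so \eqref{eq:y} gives $y(t)\le y_0e^A$.

In case (b), the hypothesis reads $A<\int_{y_0}^\infty z^{-1/\beta}dz$, so \eqref{eq:y} again bounds $y$.

In case (c), choose $\Lambda\ge0$ with $\lambda\le\Lambda$. Then $-\sigma\le\Lambda$ by \eqref{eq:split}, and $\dot F\le\alpha\Lambda H$ by \eqref{eq:energy}. Hence $y(t)\le y_0+\Lambda H_0/\theta$.
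\end{proof}

\end{document}
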